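# No Fully Polynomial-Time Approximation Scheme for Assortment Optimization at Consideration Depth Four, under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

In the multinomial logit model with endogenous consideration sets, also known as the model with utility-based rank cutoffs, a customer with consideration depth $k$ buys only among her $k$ favorite alternatives. Bai, Feldman, Topaloglu and Wagner gave a polynomial-time approximation scheme for assortment optimization under this model and asked whether a fully polynomial-time scheme exists. Assuming the Exponential Time Hypothesis, we show that it does not, even when the assortment is unconstrained and every customer has depth four. The same holds for every fixed rational depth distribution with a nondecreasing hazard rate and maximum depth at least four. The lower bound also excludes exact pseudo-polynomial algorithms. It persists when the algorithm may spend an extra factor of $2^{cn}$, where $n$ is the number of products and $c>0$ is an absolute constant. A fully polynomial-time scheme exists at depth two, so among fixed common depths only depth three remains open. The proof shows that, at depth four, the expected revenue can be made locally concave in arbitrarily many moments of the preference weights of the products that are not offered. We store a different part of a satisfiability instance in each of these moments.

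## 1. Introduction

Many NP-hard assortment optimization problems are, for practical purposes, knapsack problems. The expected revenue depends on a few sums over the offered products, and a dynamic program over the rounded sums gives a fully polynomial-time approximation scheme (FPTAS). It is useful to know when a choice model falls outside this pattern.

Bai et al. (2021) introduce a variant of the multinomial logit model in which a customer ranks all alternatives, offered or not, and gives up once she passes her consideration depth. They prove that assortment optimization is NP-hard by a reduction from the partition problem. They also find a $(1-\epsilon)$-approximate assortment with $(n/\epsilon)^{O(1/\epsilon^2)}$ revenue evaluations, each of which takes polynomial time when the maximum depth $m$ is fixed. Their fitted models have a maximum depth of four or five, so fixed $m$ is also the relevant regime in their experiments. The first open question in their conclusions is whether an FPTAS exists.

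**Main Contributions:** We give a negative answer at fixed depth, under the Exponential Time Hypothesis (ETH).

*Lower Bound.* Fix a rational depth distribution with $m\ge4$ that is *admissible*, meaning that its hazard rate is nondecreasing, or that depth $m-3$ is at most twice as likely as the three larger depths together. Examples are a common depth $m$ and the uniform distribution on $\{1,\dots,m\}$. Under ETH, there is an absolute constant $c>0$ such that no algorithm finds a $(1-\epsilon)$-approximate assortment in time $2^{cn}\,\mathrm{poly}(n,1/\epsilon,\Lambda)$, where $\Lambda$ is the largest integer in the input (Theorem 3.1).

*Source of the Difficulty.* A partition reduction uses one direction of concavity to enforce one numerical equation. We show that depth four provides arbitrarily many such directions, corresponding to widely spaced moments of the preference weights. Each moment can check a separate block of constraints, so numbers with $O(L)$ bits can check an arbitrarily large multiple of $L$ constraints. The obstacle is that every product affects every moment, and the revenue is not concave in all moments jointly. We choose the weights so that the unwanted contributions take few values and can be guessed.

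*Limits of the Lower Bound.* Standard rounding gives an FPTAS for $m=2$ and a scheme with $(n/\epsilon)^{O(\log(n/\epsilon))}$ operations for every fixed $m$ (Proposition 5.1). The usual way to exclude an FPTAS is to prove NP-hardness at accuracy $1/\mathrm{poly}(n)$. That route is therefore closed unless NP has quasi-polynomial-time algorithms.

**Related Literature:** The closest work is Bai et al. (2021), published under a different title as Bai et al. (2024). Khalid and Sturt (2025) use the same choice model in their study of sample average approximation. We know of no published lower bound that excludes an FPTAS for this model. Désir et al. (2022) give an FPTAS for mixtures of a fixed number of multinomial logit models, along with hardness results when the number of mixture components grows. Feldman and Topaloglu (2018) give an FPTAS for nested consideration sets. In our lower bound, there is a single vector of preference weights and the depth distribution does not change with the instance.

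Gandikota et al. (2018) prove NP-hardness for subset sum problems with several prescribed moments. There, the moments are imposed as constraints. We have to enforce them through a given objective function, with far fewer bits of precision than there are variables. Our labeling in Section 4.2 uses an idea of Haight (1973), in the form given by Ruzsa (2016, Lemma 4.1): many linear forms can be made to take few values by devoting a separate prime to each form. Section 5 uses moment matching in the spirit of Daskalakis and Papadimitriou (2015).

**Organization:** Section 2 gives an integral formula for the revenue. Section 3 states the lower bound and derives it from two parts, which Section 4 proves. Section 5 gives the upper bounds, and Section 6 lists what remains open.

## 2. Choice Model and Assortment Optimization Problem

Each product $i\in N=\{1,\dots,n\}$ has a rational preference weight $v_i>0$ and a rational revenue $r_i\ge0$. The no-purchase option has weight $v_0=1$ and is always available. Utilities are independent Gumbel variables with locations $\log v_i$ and scale one. Independently, the customer draws a depth $Y\in\{1,\dots,m\}$, with $\lambda^k=\mathbb P\{Y=k\}$ and $\lambda^m>0$. She chooses the best available alternative if it is among the top $Y$ of all $n+1$ alternatives, and otherwise leaves. We seek an assortment $S\subseteq N$ that maximizes the expected revenue $\mathsf{Rev}(S)$. Products outside $S$ are *withheld*.

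We work with the normalized weights $u_i=v_i/\sum_{j=0}^n v_j$, and write $w_i=r_iu_i$ and $W(S)=\sum_{i\in S}w_i$. For $U\subseteq N$, define

$$E_j(t,U)=\sum_{J\subseteq U,\ |J|=j}\ \prod_{i\in J}\big(e^{u_it}-1\big).$$

**Lemma 2.1 (Integral Formula)** *We have $\mathsf{Rev}(S)=W(S)\,B(S)$, where*

$$B(S)=\sum_{j=0}^{m-1}\mathbb P\{Y>j\}\int_0^\infty e^{-t}\,E_j(t,N\setminus S)\,dt. \tag{1}$$

*Proof:* A common decreasing transformation turns the utilities into independent exponential clocks with rates $u_0,\dots,u_n$. These rates sum to one, and earlier clocks are preferred. The event that clock $i\in S$ rings at time $t$, preceded by exactly the clocks in $J\subseteq N\setminus S$, has density

$$u_i\,e^{-(1-\sum_{l\in J}u_l)t}\prod_{l\in J}(1-e^{-u_lt})=u_i\,e^{-t}\prod_{l\in J}(e^{u_lt}-1).$$

Product $i$ is bought exactly when such an event occurs with $|J|<Y$. Summing and integrating gives the result. ■

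By (1), $B$ is nonincreasing in $S$, so withholding a product with zero revenue never hurts. Also, $1\le B(S)\le 1/u_0$, because $\sum_jE_j(t,N)=e^{(1-u_0)t}$.

The *moments* of $U$ are $P_r(U)=\sum_{i\in U}u_i^r$. They enter (1) through

$$f_j(t)=\sum_{i\in U}(e^{u_it}-1)^j=\sum_{r\ge1}\beta_{jr}\,P_r(U)\,\frac{t^r}{r!}. \tag{2}$$

Here $\beta_{jr}\le j^r$ counts the surjections from an $r$-set to a $j$-set. In particular, $\beta_{1r}=1$, $\beta_{2r}=2^r-2$ and $\beta_{31}=0$. By Newton's identities, $E_j$ is a fixed polynomial in $f_1,\dots,f_j$, and the indices in each monomial sum to $j$. The first cases are

$$E_0=1,\qquad E_1=f_1,\qquad E_2=\tfrac12(f_1^2-f_2),\qquad E_3=\tfrac16(f_1^3-3f_1f_2+2f_3). \tag{3}$$

## 3. Lower Bound for Approximation Schemes

A rational depth distribution with $m\ge4$ is *admissible* if at least one of the following holds:

- The hazard rate $\lambda^k/\mathbb P\{Y\ge k\}$ is nondecreasing in $k$.
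- We have $\lambda^{m-3}\le2\,(\lambda^{m-2}+\lambda^{m-1}+\lambda^m)$.

ETH states that, for some $\delta>0$, no deterministic algorithm solves 3-SAT with $n$ variables in time $O(2^{\delta n})$ (Impagliazzo and Paturi 2001). By the sparsification lemma, ETH implies the same statement with the number of clauses in place of the number of variables (Impagliazzo et al. 2001). Let $\Lambda$ be the largest numerator or denominator among the $v_i$ and $r_i$.

**Theorem 3.1 (No FPTAS at Fixed Depth)** *Assume ETH. There is an absolute constant $c>0$ with the following property. For every fixed admissible depth distribution and every constant $C$, no deterministic algorithm finds a $(1-\epsilon)$-approximate assortment in time $O(2^{cn}(n\Lambda/\epsilon)^C)$. In particular, there is neither an FPTAS nor an exact pseudo-polynomial algorithm when all customers have depth four.*

We reduce from the following problem.

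**Edge Equation Problem:** We are given a simple bipartite graph with $T$ edges. Each left vertex has degree three and carries an equation $\xi_{g_1}+\xi_{g_2}+2\xi_{g_3}=2$ on its edges. Each right vertex $y$ has degree two or three and carries the equation $\sum_{g\ni y}\xi_g=1$. Is there a solution with all $\xi_g\in\{0,1\}$?

We write $\kappa_{gx}\in\{1,2\}$ for the coefficient of edge $g$ in the equation of vertex $x$.

**Lemma 3.2 (Hardness of Edge Equations)** *Under ETH, there is $c>0$ such that the edge equation problem cannot be solved in time $O(2^{2cT})$.*

*Proof:* We give a reduction of linear size from 3-SAT. As in the standard reduction to one-in-three satisfiability, replace each clause $l_1\vee l_2\vee l_3$ by the requirements that exactly one literal is true in each of

$$(\neg l_1,\alpha_1,\alpha_2),\qquad(l_2,\alpha_2,\alpha_3),\qquad(\neg l_3,\alpha_3,\alpha_4),$$

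where the $\alpha_j$ are new variables. Duplicate all requirements, so that each variable occurs at least twice. Replace the occurrences of each variable by separate copies $\zeta_1,\zeta_2,\dots$, and force the copies to agree by cyclically requiring exactly one true literal in $(\zeta_j,\neg\zeta_{j+1})$.

Each copy now occurs in three different requirements, twice with one sign and once with the other. Take the copies as left vertices, the requirements as right vertices, and the occurrences as edges, with $\xi_g$ the truth value of the literal. If $g_3$ is the occurrence with the minority sign, then the left equation says $\xi_{g_1}=\xi_{g_2}=1-\xi_{g_3}$, as needed. ■

We first build instances with maximum depth four, in which the depth exceeds $j$ with probability

$$G_j=\mathbb P\{Y\ge m-3+j\mid Y\ge m-3\},\qquad j=0,1,2,3.$$

Fix a positive integer $K$ and put $k=K^2$. In Sections 3 and 4, constants in $O(\cdot)$ may depend on $K$ and the depth distribution. The notation $o(\cdot)$ refers to $T\to\infty$, uniformly in all other choices, and we take $T$ to be large. We write $\iota_r$ for the $r$th unit vector.

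**Part 1. Concave Moments:** There are a positive integer $\nu$, a rational $d>0$ with $\nu d<1$, and a set of integers $R=\{\rho_1,\dots,\rho_{2k}\}$ with $\rho_1\ge2$ and $\rho_{j+1}\ge7\rho_j$, for which the following holds. Put $\bar\rho=\rho_{2k}$, $D=20\bar\rho$ and $P(U)=(P_1(U),\dots,P_D(U))$. There is a cubic polynomial $\Phi$ on $\mathbb R^D$ with rational coefficients, $\Phi(0)>0$ and $\partial_1\Phi(0)>0$, that has two properties.

- **(Truncation)** Suppose that the withheld products are $\nu$ products of normalized weight $d$, together with a set $U$ of at most $T$ products of normalized weight at most $\eta\le1/(30T)$. Then $B=\Phi(P(U))+O(T\eta^{D+1})$.
- **(Concavity)** The matrix
$$A=\frac{\nabla^2\Phi(0)}{2\,\Phi(0)}-\frac{\nabla\Phi(0)\nabla\Phi(0)^\top}{\Phi(0)^2}$$
has $A_{11}<0$, and its principal submatrix on $R$ is negative definite.

**Part 2. Encoding of the Edges:** Given an instance of the edge equation problem, we can compute the following objects in polynomial time:

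1. An integer $L\in[T/K,2T/K]$ and a set $Z$ of vertices. Vertices outside $Z$ are *live*, and so are edges with two live endpoints.
2. For each vertex $x$, an order $\rho(x)\in R$ and an integer label $a_x\in(5L,8L]$.
3. A set $\mathcal M$ of *markers*. Each marker $\mu$ has a position $p_\mu\ge L/\bar\rho$ and a vector $V_\mu=2^{-p_\mu}(\iota_1+o(1))\in\mathbb R^D$, computable to $O(L)$ bits in polynomial time.
4. For each live edge $g$, a set $\mathcal M_g\subseteq\mathcal M$ and a number $u_g\in[2^{-4L},2^{1-L/\bar\rho}]$ that is a multiple of $2^{-20L}$.

With $\Gamma=\lceil3\log_2T\rceil$, these objects have three properties.

- **(Few Guesses)** We have $|Z|\le3T/K$ and $|\mathcal M|=O(T/\log^2T)$.
- **(Separation)** Labels of distinct live vertices of the same order differ by at least $3$. The position of a marker differs by at least $\Gamma$ from the position of every other marker and from the label of every live vertex.
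- **(Decomposition)** For each live edge $g$,
$$(u_g,u_g^2,\dots,u_g^D)=\sum_{\mu\in\mathcal M_g}V_\mu+\sum_{x\in g}\kappa_{gx}\,\rho(x)\,2^{-a_x}\,\iota_{\rho(x)}+O(2^{-9L}). \tag{4}$$

Thus, the equation of vertex $x$ is stored at binary position $a_x$ of moment $\rho(x)$. All other significant contributions come from a short list of vectors, each nearly parallel to the concave direction $\iota_1$. We now combine the two parts.

*Proof of Theorem 3.1:* Take $c$ from Lemma 3.2 and suppose that the algorithm in the theorem exists. We use it to solve the edge equation problem.

**Guesses.** Enumerate all assignments to the edges that are not live, keeping those that satisfy the equations of the vertices in $Z$. Also enumerate a number $n^*_\mu\in\{0,\dots,T\}$ for each marker. There are at most $2^{9T/K+o(T)}$ guesses.

Fix a guess. For a live vertex $x$, let $b_x$ be the right side of its equation minus the contribution of the edges already assigned. We identify an assignment to the live edges with the set $U$ of those set to one. Define

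$$\delta_x(U)=\sum_{g\in U:\,x\in g}\kappa_{gx}-b_x,\qquad n_\mu(U)=|\{g\in U:\mu\in\mathcal M_g\}|.$$

Each $\delta_x(U)$ is an integer in $[-2,2]$, and $U$ completes the guess to a solution exactly when all of them vanish. Define the target

$$P^*=\sum_{\mu}n^*_\mu V_\mu+\sum_{x\text{ live}}b_x\,\rho(x)\,2^{-a_x}\iota_{\rho(x)}$$

and let $z=P(U)-P^*$. Both $P^*$ and $z$ are $o(1)$. By (4),

$$z=\sum_\mu\big(n_\mu(U)-n^*_\mu\big)V_\mu+\sum_{x\text{ live}}\delta_x(U)\,\rho(x)\,2^{-a_x}\iota_{\rho(x)}+O(T2^{-9L}). \tag{5}$$

**Assortment instance.** Let $\gamma=\nabla\Phi(P^*)/\Phi(P^*)$, and give the no-purchase option normalized weight $u_0=(1-\nu d)/2$. There are three kinds of products.

- There are $\nu$ *decoys*, each with normalized weight $d$ and zero revenue.
- Each live edge $g$ is a product with normalized weight $u_g$ and $w_g=\gamma\cdot(u_g,\dots,u_g^D)$. Since $\partial_1\Phi(0)>0$, we have $0<w_g=O(u_g)$.
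- One *anchor* has normalized weight $u_0-\sum_gu_g$ and $w_{\rm anchor}=1+\gamma\cdot P^*-\sum_gw_g=1+o(1)$.

The normalized weights sum to one. Replace each $w_i$ by a nonnegative multiple of $2^{-20L}$ within distance $2^{-20L}$, keeping the decoys at zero. Set $v_i=u_i/u_0$ and $r_i=w_i/u_i$. All revenues are $O(1)$, and $\Lambda=O(2^{20L})$.

An assortment without the anchor has revenue $o(1)$, because $B\le1/u_0$. Let $S_U$ consist of the anchor and the live edges outside $U$. Then $W(S_U)=1-\gamma\cdot z+O(T2^{-20L})$. The truncation property with $\eta=2^{1-L/\bar\rho}$ gives $B(S_U)=\Phi(P^*+z)+O(T2^{-20L})$. When we multiply these expressions and expand around $P^*$, the terms linear in $z$ cancel. Since $P^*=o(1)$, we obtain

$$\frac{\mathsf{Rev}(S_U)}{\Phi(P^*)}=1+z^\top Az+o(\|z\|^2)+O(T2^{-20L}). \tag{6}$$

**Revenue of a solution.** Suppose that the equations have a solution. For the guess that agrees with it and the corresponding $U$, both sums in (5) vanish. The ratio in (6) is then at least $1-O(T^22^{-18L})$.

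**Revenue of a non-solution.** Suppose that $\delta_x(U)\ne0$ for some live $x$. Among the markers and vertices that have a nonzero coefficient in (5), let $p$ be the smallest position or label. Then $p\le8L$. The terms with position or label at least $p+\Gamma$ have total norm $O(T^22^{-p-\Gamma})=o(2^{-p})$. The error term in (5) is also $o(2^{-p})$. There are two cases.

First, suppose that $p$ is the position of a marker $\mu$. By separation, all other nonzero terms lie at $p+\Gamma$ or beyond. Hence $z=z'+o(\|z'\|)$, where $z'=(n_\mu(U)-n^*_\mu)2^{-p}\iota_1$ has norm at least $2^{-p}$.

Second, suppose that $p$ is the label of a live vertex $x$ with $\delta_x(U)\neq0$. All nonzero marker terms lie at $p+\Gamma$ or beyond. Hence $z=z'+o(2^{-p})$, where $z'$ is the second sum in (5), which is supported on $R$. Labels of the same order are at least three apart, so

$$|z'_{\rho(x)}|\ge\rho(x)\,2^{-p}\Big(1-2\sum_{j\ge1}8^{-j}\Big)\ge2^{-p}.$$

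In both cases, the concavity property gives $z^\top Az\le-\Omega(\|z\|^2)$, and $\|z\|\ge2^{-8L-1}$. The ratio in (6) is therefore at most $1-\Omega(2^{-16L})$.

**Restoring the depth distribution.** If $m>4$, add $m-4$ *blockers*, each with zero revenue and preference weight $2^{20L}$, and use the original distribution of $Y$. With probability $1-O(2^{-20L})$, the blockers take the first $m-4$ ranks. Given this event, the ranking of the other alternatives has its original distribution, because exponential clocks are memoryless. An assortment $S$ without blockers thus earns

$$\mathbb P\{Y\ge m-3\}\,\mathsf{Rev}(S)+O(2^{-20L}).$$

After division by the constant $\mathbb P\{Y\ge m-3\}$, all the estimates above remain valid.

**Running time.** For each guess, run the algorithm with $\epsilon=2^{-17L}$ and delete the decoys and blockers from its output, which does not lower the revenue. Then test whether the withheld live edges complete the guess to a solution. If a solution exists, the two revenue estimates show that this test succeeds for the guess that agrees with it.

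Each instance has $n\le T+O(1)$ and $\Lambda/\epsilon=O(2^{37L})=O(2^{74T/K})$. The total time is at most

$$2^{(c+(9+74C)/K+o(1))\,T}.$$

Choosing $K>(9+74C)/c$ contradicts Lemma 3.2. ■

## 4. Concave Moments and Encoding of the Edges

We prove Part 1 in Section 4.1 and Part 2 in Sections 4.2 and 4.3.

### 4.1 Existence of Concave Moments

The next lemma is the only place where we use the two conditions in the definition of admissibility.

**Lemma 4.1 (Curvature in the First Moment)** *Let $F(\zeta)=1+G_1\zeta+G_2\zeta^2+G_3\zeta^3$. There is a rational $\zeta\in(0,1)$ with $F(\zeta)F''(\zeta)<2F'(\zeta)^2$.*

*Proof:* The inequality is equivalent to $(1/F)''(\zeta)>0$. By continuity, it suffices to prove it at some point of $[0,1]$.

Suppose that the hazard rate is nondecreasing, and put $G_4=0$. The ratios $G_{j+1}/G_j$ are nonincreasing, so $G_j\le G_1^j$. Let $j\in\{2,3,4\}$ be the first index where this inequality is strict. Then

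$$1/F(\zeta)=1-G_1\zeta+(G_1^j-G_j)\,\zeta^j+O(\zeta^{j+1})$$

as a power series. Its second derivative is positive for small $\zeta>0$.

The other condition says that $G_1\ge1/3$. With $s=G_2+3G_3>0$, we have $F''(1)=2s$ and

$$2F'(1)^2=2(G_1+G_2+s)^2\ge8(G_1+G_2)\,s>2F(1)\,s.$$

The last inequality holds because $3G_1+3G_2-G_3>1$. ■

Take this $\zeta$ and put $d=\zeta/\nu$, where $\nu\ge10$ is chosen below. If the $\nu$ decoys and the set $U$ are withheld, then (1) becomes

$$B=\sum_{j=0}^3\int_0^\infty e^{-t}\psi_j(t)E_j(t,U)\,dt,\qquad\psi_j(t)=\sum_{i=0}^{3-j}G_{i+j}\binom\nu i(e^{dt}-1)^i. \tag{7}$$

For any $D$, define $\Phi$ by substituting (3) into (7) and cutting each series (2) after $r=D$. This is a cubic polynomial in the moments. Its coefficients are rational combinations of the integrals $\int_0^\infty t^re^{-(1-id)t}dt$, so they are rational. The coefficient of a given monomial does not change when $D$ increases.

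**Truncation.** For $j\le3$, the $r$th term of (2) is at most $T(30\eta)^r(t/10)^r/r!$. Hence $f_j$ and its truncation both lie in $[0,e^{t/10}]$, and they differ by at most $T(30\eta)^{D+1}e^{t/10}$. Since $d\le1/10$, we also have $\psi_j(t)=O(e^{(3-j)t/10})$. Truncation therefore changes the integrands in (7) by $O(T\eta^{D+1}e^{-7t/10})$, which proves the truncation property.

**Proposition 4.2 (Concavity)** *We can choose $\nu$ and $R$ so that the concavity property holds.*

*Proof:* Let $H=\frac12\nabla^2\Phi(0)$. Since $\beta_{21}=\beta_{31}=0$, the numbers $\Phi(0)$, $\partial_1\Phi(0)$ and $H_{11}$ equal

$$\int_0^\infty e^{-t}\psi_j(t)\,\frac{t^j}{j!}\,dt$$

for $j=0,1,2$, respectively. In particular, they are positive. As $\nu\to\infty$, the expression $\binom\nu i(e^{\zeta t/\nu}-1)^i$ tends to $(\zeta t)^i/i!$ and is bounded by $t^ie^{3t/10}$. By dominated convergence, the three numbers tend to $F(\zeta)$, $F'(\zeta)$ and $F''(\zeta)/2$. By Lemma 4.1, we can fix $\nu$ so that $\Phi(0)H_{11}<(\partial_1\Phi(0))^2$, which is $A_{11}<0$.

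By (3), the quadratic part of $\Phi$ is $\frac12\int_0^\infty e^{-t}(\psi_2f_1^2-\psi_3f_1f_2)\,dt$, with $f_1$ and $f_2$ truncated. Here $\psi_2=G_2+\nu G_3(e^{dt}-1)$ and $\psi_3=G_3>0$. Integrating and symmetrizing gives

$$H_{rs}=\frac12\binom{r+s}r\Big[G_2+\nu G_3\big((1-d)^{-(r+s+1)}-1\big)-G_3\big(2^{r-1}+2^{s-1}-2\big)\Big]. \tag{8}$$

We have $(1-d)^{-2}<2$ and $\binom{2s}s\ge4^s/(2s+1)$. As $s\to\infty$, it follows that $H_{ss}\le-\Omega(8^s/s)$, whereas $|H_{rs}|=O(s^r2^s)$ for each fixed $r$.

Start with any $\rho_1\ge2$ such that $H_{\rho_1\rho_1}<0$. Suppose that $H$ is negative definite on $\{\rho_1,\dots,\rho_j\}$. When we adjoin an index $s$, the Schur complement is $H_{ss}+O(s^{2\rho_j}4^s)$, which is negative for all large $s$. Choose such an $s\ge7\rho_j$ as $\rho_{j+1}$. Continuing in this way gives a set $R$ of size $2k$ on which $H$ is negative definite. The matrix $A$ equals $H/\Phi(0)$ minus a positive semidefinite matrix, so it is also negative definite on $R$. ■

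The last term in (8) comes from the term $-3f_1f_2$ in $E_3$, which is present only when some customers reach depth four.

### 4.2 Constructing the Preference Weights

Each side of the graph has at most $T/2$ vertices. Assign the orders $\rho_1,\dots,\rho_k$ evenly to the left vertices, and the orders $\rho_{k+1},\dots,\rho_{2k}$ evenly to the right vertices. At most $T/K^2$ vertices share an order. Left vertices will have integer labels in $(5L,6L]$, and right vertices will have integer labels in $(7L,8L]$. We define the weights for arbitrary such labels here, and choose the labels in Section 4.3.

Consider an edge $g=(x,y)$ with $x$ on the left. Let $\ell$ be the affine function with

$$\ell(\rho(x))=a_x-\log_2\kappa_{gx},\qquad\ell(\rho(y))=a_y,$$

and let $\sigma$ be its slope. The second value exceeds the first by an amount in $[L,3L]$, and $\rho(y)\ge7\rho(x)$. Therefore

$$\sigma\ge L/\bar\rho,\qquad\rho(x)\,\sigma\le L/2,\qquad\ell(0)\ge4.5L,\qquad\ell(1)\le6L. \tag{9}$$

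The weight $2^{-\sigma}+2^{-\ell(1)}$ has $r$th power close to $2^{-r\sigma}+r2^{-\ell(r)}$. This gives the desired terms at $r=\rho(x)$ and $r=\rho(y)$, but it also gives unwanted terms at the other orders. We cover each unwanted term by adding a larger term to the weight itself. The added terms create new unwanted terms, so we repeat the step until they are negligible.

To be precise, let $\Omega_g$ be the set of words of length at most $10\bar\rho$ over the alphabet $\{2,\dots,D\}$ that do not begin with $\rho(x)$ or $\rho(y)$. It includes the empty word $\varnothing$. For a rational constant $\theta\in(1-\frac1{22\bar\rho},1)$, chosen in Lemma 4.4, define

$$h_\varnothing=\ell(1),\qquad h_{\omega s}=\theta\,\big(h_\omega+(s-1)\sigma\big),\qquad\tilde u_g=2^{-\sigma}+\sum_{\omega\in\Omega_g}2^{-h_\omega}.$$

Let $u_g$ be a multiple of $2^{-20L}$ within distance $2^{-20L}$ of $\tilde u_g$.

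Color the edges properly with five colors, using the greedy rule. Group them by color and by the triple $(\rho(x),\rho(y),\kappa_{gx})$. This partitions the edges into $O(1)$ matchings. Within a matching $M$, the quantities $\sigma$ and $h_\omega$ are fixed affine functions of $(a_x,a_y)$, with rational coefficients that do not depend on $T$. Let $\mathcal F_M$ be the list of these functions.

For a live edge $g=(x,y)\in M$, put

$$\mathcal M_g=\{(M,\varphi,\varphi(a_x,a_y)):\varphi\in\mathcal F_M\},$$

and let $\mathcal M$ be the union of these sets. The marker $\mu=(M,\varphi,p)$ has position $p$ and vector

$$V_\mu=\begin{cases}(2^{-p},2^{-2p},\dots,2^{-Dp})&\text{if }\varphi=\sigma,\\ 2^{-p}\,\iota_1&\text{if }\varphi=h_\varnothing,\\ 2^{-p}\,\iota_1+s\,2^{-p/\theta}\,\iota_s&\text{if }\varphi=h_{\omega s}.\end{cases}$$

**Proposition 4.3 (Decomposition)** *The weights and markers satisfy (4) and the bounds in items 3 and 4 of Part 2.*

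*Proof:* We first show that

$$h_{\omega s}\ge\theta\,(h_\omega+L/\bar\rho)\ge\min\{h_\omega+L/(2\bar\rho),\ 10L\}.$$

The first inequality follows from (9). If $h_\omega+L/\bar\rho\le11L$, the second follows from $11L(1-\theta)\le L/(2\bar\rho)$. Otherwise, it follows from $11\theta\ge10$. By induction and (9), every word has $h_\omega\ge\ell(1)$, and every word of maximum length has $h_\omega\ge9L$.

All positions are thus at least $L/\bar\rho$. Since $\theta<1$ is a constant, we get $V_\mu=2^{-p_\mu}(\iota_1+o(1))$. Also, $h_\omega-\sigma\ge\ell(0)\ge4.5L$, so $\tilde u_g=2^{-\sigma}(1+O(2^{-4.5L}))$. This gives the bounds on $u_g$. By the binomial theorem, it also gives

$$u_g^r=2^{-r\sigma}+r\sum_{\omega\in\Omega_g}2^{-(h_\omega+(r-1)\sigma)}+O(2^{-9L}),\qquad r=1,\dots,D.$$

For $r=1$, this is the first coordinate of (4). For $r\ge2$, the term $2^{-r\sigma}$ is coordinate $r$ of the marker vector for $\sigma$. The term of a word $\omega$ falls into exactly one of three cases.

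- If $\omega r\in\Omega_g$, the term equals $r2^{-h_{\omega r}/\theta}$, which is coordinate $r$ of the marker vector for $h_{\omega r}$.
- If $\omega$ has maximum length, the term is $O(2^{-9L})$.
- If $\omega=\varnothing$ and $r\in\{\rho(x),\rho(y)\}$, the term equals $r2^{-\ell(r)}$, which is the corresponding vertex term of (4).

These cases account for all terms on the right side of (4). ■

To choose the labels, we need the functions in $\mathcal F_M$ to be nondegenerate.

**Lemma 4.4 (Distinct Linear Forms)** *We can choose $\theta$, independently of the instance, so that for each $M$ the functions in $\mathcal F_M$ have pairwise distinct linear parts, and each function has nonzero coefficients on both $a_x$ and $a_y$.*

*Proof:* The two coefficients of $\sigma$ are nonzero and sum to zero. For $\omega=s_1\cdots s_j$, induction gives

$$h_\omega=\theta^j\,\ell(t_\omega),\qquad t_\omega=1+\sum_{i=1}^j(s_i-1)\,\theta^{1-i}.$$

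The coefficients of $a_x$ and $a_y$ in $h_\omega$ are therefore

$$\theta^j\,\frac{\rho(y)-t_\omega}{\rho(y)-\rho(x)}\qquad\text{and}\qquad\theta^j\,\frac{t_\omega-\rho(x)}{\rho(y)-\rho(x)}.$$

Their sum is $\theta^j$, which distinguishes $h_\omega$ from $\sigma$ and from words of other lengths. It remains to ensure that words of equal length have distinct $t_\omega$, and that $t_\omega\notin\{\rho(x),\rho(y)\}$.

Distinct words of equal length give distinct polynomials $t_\omega$ in $1/\theta$. For $j=0$ we have $t_\omega=1$, and for $j=1$ we have $t_\omega=s_1$. Neither value lies in $\{\rho(x),\rho(y)\}$. For $j\ge2$, the polynomial is not constant. There are finitely many words and pairs of orders, so only finitely many values of $\theta$ fail. ■

### 4.3 Choosing the Labels

The labels must spread the vertices over their intervals, while each function in $\mathcal F_M$ takes few values on the edges of $M$. Following Haight and Ruzsa, we use one prime for each function.

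**Proposition 4.5 (Few Guesses and Separation)** *We can compute $L$, the labels and $Z$ in deterministic polynomial time so that the few guesses and separation properties hold.*

*Proof:* Let $\Delta=O(1)$ be a common denominator of the coefficients of all the functions. There are $O(1)$ pairs $\tau=(M,\varphi)$ with $\varphi\in\mathcal F_M$. By Bertrand's postulate, we can give them distinct primes $q_\tau=\Theta(\log^2T)$. The product of these primes is polylogarithmic in $T$, so it has a multiple $L\in[T/K,2T/K]$. For large $T$, the conclusions of Lemma 4.4 hold for the integer functions $\Delta\varphi$ modulo each prime.

**Random labels.** Independently for each $\tau=(M,\varphi)$, choose residues modulo $q_\tau$ as follows. Draw a uniform residue $\chi_\tau$. Draw an independent uniform residue for every vertex other than the right endpoints of $M$. Determine the residues of those right endpoints by

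$$\Delta\varphi(a_x,a_y)\equiv\chi_\tau\pmod{q_\tau}\qquad\text{for all }(x,y)\in M. \tag{10}$$

Finally, choose each label independently and uniformly among the integers in its interval that have the chosen residues. The Chinese remainder theorem makes this possible.

If two vertices are not joined by an edge of $M$, then their residues modulo $q_\tau$ and $\chi_\tau$ are jointly independent and uniform. If they are joined by an edge of $M$, their two residues are still independent and uniform, because $\chi_\tau$ is uniform. Hence the labels are pairwise independent and uniform on their intervals.

**Bad events.** Call an integer *close to $\tau$* if it is within distance $\Delta\Gamma$ of $\chi_\tau+q_\tau\mathbb Z$. We consider three kinds of bad events.

1. Two given vertices of the same order have labels that differ by at most two. There are at most $T^2/(2K^2)$ such pairs, and each event has probability at most $5/L\le5K/T$.
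2. For a given vertex $x$ and a given $\tau$, the label $a_x$ is close to $\tau$. Since $a_x-\chi_\tau$ is uniform modulo $q_\tau$, this has probability $O(1/\log T)$.
3. For a given edge $(x,y)\in M$, function $\varphi\in\mathcal F_M$ and pair $\tau'=(M',\varphi')\ne(M,\varphi)$, the integer $\Delta\varphi(a_x,a_y)$ is close to $\tau'$.

An event of the third kind also has probability $O(1/\log T)$, because $\Delta\varphi(a_x,a_y)-\chi_{\tau'}$ is uniform modulo $q_{\tau'}$. If $M'\ne M$, this holds since the graph is simple, so no edge of $M'$ joins $x$ and $y$. If $M'=M$, then (10) shows that the difference is congruent to $\Delta(\varphi-\varphi')(a_x,a_y)$, whose linear part is nonzero.

There are $O(T)$ events of the last two kinds. The expected number of bad events is therefore at most $2.5\,T/K+o(T)\le3T/K$. Each event depends on $O(1)$ independent draws, and each draw has $O(T)$ possible values. The method of conditional expectations thus finds labels with at most $3T/K$ bad events in deterministic polynomial time. For each bad event that occurs, put one of the vertices involved into $Z$.

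**Properties.** No bad event involves only live vertices. The absence of events of the first kind separates the labels of the same order. By (10), the positions of the markers belonging to $\tau$ lie in $(\chi_\tau+q_\tau\mathbb Z)/\Delta$. Two such markers are therefore at least $q_\tau/\Delta\ge\Gamma$ apart. The absence of events of the second kind separates them from live labels, and the absence of events of the third kind separates them from the markers of other pairs. Lastly, each function takes its values in an interval of length $O(L)$, so each $\tau$ has $O(L/q_\tau)=O(T/\log^2T)$ markers. ■

Propositions 4.3 and 4.5 establish Part 2, which completes the proof of Theorem 3.1.

## 5. Limits of the Lower Bound

The lower bound does not extend to depth two, and at fixed depth it cannot be raised beyond quasi-polynomial time.

**Proposition 5.1 (Upper Bounds)** *For each fixed $m$, we can find a $(1-\epsilon)$-approximate assortment in $(n/\epsilon)^{O(\log(n/\epsilon))}$ arithmetic operations. For $m=2$, there is an FPTAS.*

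*Proof:* If $n\le10m$, enumerate all assortments. Otherwise, call the $10m$ products with the largest weights *large*, and enumerate which of them are offered. Let $\eta$ be the largest normalized weight of the other products, and let $U$ denote the withheld set among those. By (1),

$$B=\sum_{J,\,j}\mathbb P\{Y>|J|+j\}\int_0^\infty\Psi_J(t)\,E_j(t,U)\,dt,\qquad\Psi_J(t)=e^{-\alpha_Jt}\prod_{i\in J}(1-e^{-u_it}).$$

Here $J$ ranges over sets of withheld large products, $|J|+j<m$, and $\alpha_J=1-\sum_{i\in J}u_i\ge9m\eta$. Since $1-e^{-2s}\le2(1-e^{-s})$, we have $\Psi_J(t)e^{2m\eta t}\le2^m\Psi_J(t/2)$.

Let $\delta\in(0,1)$ and $D=\lceil\log_2(n/\delta)\rceil$. Suppose that $|P_r(U)-P_r(U')|\le\delta\eta^r$ for all $r\le D$. For $r>D$, the difference is at most $n\eta^r\le\delta(2\eta)^r$. By (2), replacing $U$ by $U'$ changes $f_j$ by at most $\delta e^{2j\eta t}$, and both values are at most $ne^{2j\eta t}$. By Newton's identities, $E_j$ changes by $O(\delta n^me^{2m\eta t})$. Thus, the term $(J,j)$ changes by $O(\delta n^m)$ times the term $(J,0)$, and $B$ changes by a factor of $1\pm O(\delta n^m)$.

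Take $\delta$ to be a small constant times $\epsilon/n^m$. For each product that is not large, round $(u_i/\eta)^r$ down to a multiple of $\delta/n$, for $r=1,\dots,D$. The vector of rounded sums over $U$ takes at most $(n^2/\delta+1)^D$ values. For each attainable value, a dynamic program finds the set $U$ with the smallest $\sum_{i\in U}w_i$. One resulting assortment has the same large products and the same rounded vector as the optimal assortment, and at least the same $W$. It is therefore $(1-\epsilon)$-approximate. We evaluate each candidate in $n^{O(m)}$ operations by expanding (1), and return the best.

For $m=2$, formula (1) reads $B(S)=1+\lambda^2\sum_{i\notin S}u_i/(1-u_i)$. The summands of the products that are not large total at most two, and $B\ge1$. Rounding these summands down to multiples of $\epsilon/n$ gives a dynamic program of the same kind with $O(n/\epsilon)$ values. ■

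## 6. Conclusions

Under ETH, the approximation scheme of Bai et al. (2021) cannot be improved to an FPTAS for any fixed admissible depth distribution, including a common depth of four. Three questions remain.

The first is depth three. There $G_3=0$, the matrix in (8) is positive semidefinite, and our source of concave moments disappears. The second concerns distributions with $m\ge4$ that are not admissible. Our proof covers any of them for which the conclusion of Lemma 4.1 holds, but not the rest. The third is the exact dependence on $1/\epsilon$ at fixed depth, which for admissible distributions we have shown to be superpolynomial under ETH and at most quasi-polynomial.
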